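# Coded Analog-Digital Computing for Mixture-of-Experts Models: Tight Throughput Limits for Linear Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

An analog in-memory tile multiplies one vector at a time, so a heavily requested expert can stall a Mixture-of-Experts (MoE) layer. We determine how much worst-case throughput can be recovered, and at what cost in programming noise. Our model has $k$ independent Gaussian expert matrices, arbitrary weight encodings, linear pre- and post-processing, and noise of relative variance $\sigma^2$ that is not read back. With area $\rho$ times the model size, any all-analog scheme serving $R$ requests per pass has relative squared error at least $R\sigma^2/(\rho+R\sigma^2)$ on some batch. A new code attains this bound asymptotically, for large $k$ and long batches, for every fixed $\rho>1$, $\eta\in(0,1)$ and every integer $R\le k^{1-\eta}$. It also serves *any* $R$ requests in two passes. When a memory-bound digital accelerator is added and there are enough experts, we determine the optimal throughput up to a constant factor. It grows as the square root of the batch size, whereas every fixed placement that leaves some experts in analog has bounded worst-case throughput.

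## 1 Introduction

Analog in-memory computing (AIMC) avoids moving expert weights, but stores them imprecisely. Chowdhury et al. (2026) address the imprecision by a fixed placement. Dense modules and experts with a large maximum neuron norm run digitally, and each remaining expert is programmed into its own analog tiles.

Their Section 5.4 reports a tradeoff between throughput, energy and accuracy, and observes that larger batches do not speed up the all-analog deployment. Their conclusion leaves the dynamic assignment of experts to future work.

With one expert per tile, tokens that need the same matrix must queue. Replication shortens the queue, but an $R$-fold worst-case speedup then costs $R$ times the area. A tile could instead store a mixture of experts and receive a mixture of tokens. This leads to our question:

<p align="center"><i>How far can the throughput–accuracy tradeoff of analog-digital MoE be improved by changing what the tiles store?</i></p>

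We answer it for one projection layer with Gaussian weights, mean squared error, worst-case routing and linear schedules, as defined in Section 4.2. Our contributions are as follows.

1. **A lower bound for every weight encoding.** An all-analog layer with area $\rho$ and error $\varepsilon<1$ has worst-case throughput at most $\rho\varepsilon/((1-\varepsilon)\sigma^2)$. Fixing a fraction $\Gamma$ of the experts in digital raises this ceiling only by the factor $1/(1-\Gamma)$.

2. **A code that attains the bound with almost no extra area.** For large $k$, a total of $(1+\eta)k$ expert-sized tiles can serve any $k^{1-\eta}$ requests in two passes. For long batches the noise is asymptotically optimal, including the constant. The code rests on a new construction of dense subsets of abelian groups.

3. **A square-root law for dynamic heterogeneous computation.** Suppose one digital weight transfer takes as long as $\tau$ analog passes. In the parameter range of Theorem 4.5, the optimal throughput on batches of size $B$ is $\Theta\big(\sqrt{B\rho\varepsilon/(\tau\sigma^2)}\big)$.

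### 1.1 Related Works

**Heterogeneous inference of MoE.** MoNDE (T. Kim et al., 2024) and Sieve (J. Kim et al., 2026) divide experts between a GPU and memory-side processors according to their load. Sending the busiest experts to the digital side is an idea from this line of work. We combine it with coding and prove that the combination is order-optimal.

**Batch codes and coded computation.** Batch codes (Ishai et al., 2004) serve arbitrary requests with few reads per server. Our use of an expander and Hall's theorem follows that paper. High-rate batch codes are known over finite fields (see Holzbaur et al., 2020), but their guarantees do not control analog noise.

Encoding both factors of a product is standard in group-theoretic matrix multiplication (Cohn and Umans, 2003) and polynomial codes (Yu et al., 2017). Ramamoorthy and Tang (2019) study the numerical stability of coded multiplication. The closest construction is that of Censor-Hillel et al. (2023), who use additive combinatorics to multiply $k$ prescribed pairs with $k^{1+o(1)}$ workers. We need a single layout of size $(1+\eta)k$ to serve every multiset of requests, with optimal noise.

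**Additive combinatorics and tensor norms.** Our sets use the convexity argument of Behrend (1946). They also use concentration to reach density near one, as in the induced matchings of Alon et al. (2013). The additional difficulties are that translations wrap around and that an adversary prescribes the requests. We handle the first with a small forbidden region and the second with assignment prices (Shapley and Shubik, 1971). Our lower bound uses nuclear-norm duality, which Derksen (2016) applied to the matrix multiplication tensor.

## 2 Background

### 2.1 The Mixture-of-Experts Workload

Fix one projection of an MoE block, with expert matrices $W_1,\dots,W_k\in\mathbb R^{m\times d}$. Routing produces a *batch* $s_1,\dots,s_B\in[k]$, with repetitions allowed. Request $j$ carries a token $x_j\in\mathbb R^d$ and asks for $y_j=W_{s_j}x_j$. Stacking the requests gives
$$y=Tx,\qquad T=\operatorname{diag}(W_{s_1},\dots,W_{s_B}).$$
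A dense module corresponds to a matrix that every token requests.

### 2.2 Analog In-Memory Computing

A tile programmed with $A$ holds $\hat A=A+Z$. In one *pass*, every tile multiplies one vector. The error $Z$ is the same in all passes.

Given the weights, the errors of all cells are independent centered Gaussians. Their scale depends on the row $a$ containing the cell, that is, on the cells feeding the same output. We distinguish two conventions.

- **RMS scaling:** the variance is $\sigma^2$ times the mean square of the entries of $a$.
- **Peak scaling:** the variance is $c^2\|a\|_\infty^2$, as in equation (10) of Chowdhury et al. (2026).

We state results for RMS scaling and transfer them to peak scaling at the end of Section 4.3. As in their analysis, converter noise is ignored.

## 3 The Proposed Coded Computation of MoE

**Separable sets.** A subset $S$ of a finite abelian group $G$ is *$t$-separable* if for every $s_1,\dots,s_t\in S$, not necessarily distinct, there are *carriers* $z_1,\dots,z_t\in G$ such that
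$$s_j+z_j-z_i\notin S\qquad\text{for all } i\ne j. \tag{1}$$
The property passes to subsets of $S$ and to smaller $t$.

Let $G=\mathbb Z_q^r$ and $N=|G|$. For $a,\gamma\in G$, define
$$\psi_a(\gamma)=2\pi\langle a,\gamma\rangle/q,\qquad H_a=\cos\psi_a+\sin\psi_a.$$
A *bank* consists of $N$ tiles indexed by $G$. Its experts are labeled by distinct elements of $S$, and $W_a=0$ for unused labels $a$.

> **Coded Computation in One Bank**
>
> **Step 1.** Program tile $\gamma$ once, with $A_\gamma=\sum_{a\in S}H_a(\gamma)W_a$.
>
> **Step 2.** Given at most $t$ requests, choose carriers satisfying (1). Feed tile $\gamma$ the vectors $\sum_i\cos\psi_{z_i}(\gamma)x_i$ and $\sum_i\sin\psi_{z_i}(\gamma)x_i$. Call the outputs $o_\gamma$ and $o'_\gamma$.
>
> **Step 3.** Return $\hat y_j=\frac1N\sum_\gamma\big(H_{s_j+z_j}(\gamma)\,o_\gamma-H_{-s_j-z_j}(\gamma)\,o'_\gamma\big)$.

**Rationale behind the carriers.** Regard the tile outputs as a function of $\gamma$. The product $W_ax_i$ appears at frequency $a+z_i$. Most frequencies contain many unwanted products, but (1) says that frequency $s_j+z_j$ contains only the requested one.

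**Rationale behind dense sets.** A bank spends $N$ tiles on at most $|S|$ experts. We therefore need $S$ to fill nearly all of $G$, while all the points in (1) fall in its small complement.

## 4 Theoretical Support of Coded Computation

### 4.1 Key Theoretical Insights

**1. Area and noise are interchangeable ways to buy throughput.** Some expert receives at most the average share of the stored signal power. Serving it $R$ times per pass divides that share among $R$ outputs. Separable sets ensure that asymptotically nothing else is lost.

**2. Digital transfers multiply the analog throughput.** Once the $D$ busiest experts are removed, each remaining expert has at most $B/(D+1)$ requests. Loading coded digital weights improves on this by at most a constant factor.

### 4.2 Analytical Setup

**Weights and tokens.** All weights are independent $\mathcal N(0,1)$. Tokens are independent and centered, with identity covariance, and are independent of the weights and the noise.

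**Layouts.** A layout is a finite collection of tiles $A_i$ of arbitrary shapes, fixed before the batch is known. Their entries are arbitrary square-integrable functions of the weights. The *area* is the number of cells divided by $kmd$.

**Linear schedules.** A schedule with $L$ passes and digital load $D$ returns $\hat y=\hat Tx$, where
$$\hat T=\sum_{a=1}^{Dmd}\omega_aQ_a+\sum_i\sum_{p=1}^L V_{ip}\hat A_iU_{ip}. \tag{2}$$
The digital words $\omega_a$ are noiseless and may be any square-integrable functions of the weights. For example, they may be the entries of $D$ experts. The choice of these functions and of the matrices $Q_a,U_{ip},V_{ip}$ may depend on the batch, but not on the realized weights, tokens or noise.

This class includes replication, changes of basis and every bilinear algorithm. It excludes nonlinear decoding, such as rounding tile outputs to a lattice.

**Performance.** The throughput is $B/L$ requests per pass, and the error is
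$$\operatorname{err}=\frac{\mathbb E\|\hat y-y\|^2}{\mathbb E\|y\|^2}=\frac{\mathbb E\|\hat T-T\|_F^2}{Bmd}.$$
One uncoded tile per expert gives area $1$, error $\sigma^2$ and worst-case throughput $1$.

### 4.3 Theoretical Throughput Guarantees

**Lemma 4.1.** *For every $\delta\in(0,1)$ there is $t_0$ with the following property. For every integer $t\ge t_0$ there are a group $G=\mathbb Z_q^r$ of odd order $N\in[t,t^{1+\delta}]$ and a $t$-separable set $S=-S\subseteq G\setminus\{0\}$ with $|S|\ge(1-\delta)N$.*

Thus almost linearly many translates of a set of density 99% can each have a prescribed point that lies in no other translate.

**Lemma 4.2.** *Let $S=-S$ be $t$-separable, with $|S|=g$. In two passes, its bank can serve either any list of at most $t$ requests, or $2t$ requests to a single expert. In both cases the output is unbiased given the weights and tokens, and the error is at most $t\sigma^2g/N$.*

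The next theorem shows that noise growing linearly with the throughput is unavoidable.

**Theorem 4.3.** *Consider any layout of area at most $\rho$, and integers $0\le D<h\le k$ and $b\ge1$. There is a batch, with $b$ requests to each of $h$ experts, on which every linear schedule with $L$ passes and digital load $D$ satisfies*
$$\operatorname{err}\ \ge\ \frac{\theta^2}{\theta+\rho L/(\sigma^2b)},\qquad \theta=1-\frac Dh. \tag{3}$$
*In particular, for every $B$ there is a batch of size $B$ on which every all-analog schedule of throughput $R$ satisfies*
$$\operatorname{err}\ \ge\ \frac{R\sigma^2}{\rho+R\sigma^2}. \tag{4}$$
*If the digital words depend only on a fixed set of $\Gamma k<k$ experts, then (4) holds with $\rho/(1-\Gamma)$ in place of $\rho$, whatever the digital load.*

**Theorem 4.4.** *Fix $\rho>1$ and $\eta\in(0,1)$, and let $k$ be sufficiently large. For every integer $1\le R\le k^{1-\eta}$ there is a layout of area at most $\rho$ that serves every batch, of any size $B$, with digital load zero and*
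$$L\le\min\Big\{2\Big\lceil\frac BR\Big\rceil,\ \frac BR+3k\Big\},\qquad \operatorname{err}\le(1+\eta)\frac{R\sigma^2}{\rho+R\sigma^2}.$$

The guaranteed throughput tends to $R$ as $B/(kR)\to\infty$, so (4) is asymptotically exact. Already at $B=R$ it is within a factor of two of that limit.

The range of $R$ is nearly maximal as well. Comparing ranks in (2) shows that an all-analog schedule with $m\times d$ tiles that is exact without noise has $B/L\le\rho k$.

For the heterogeneous case, fix $\rho$ and $\varepsilon$. Let $L^*(B,D)$ be the least number of passes with which one layout of area at most $\rho$ serves every batch of at most $B$ requests, with digital load at most $D$ and error at most $\varepsilon$.

**Theorem 4.5.** *For every $\rho\ge3$ there is a constant $C_\rho$ with the following property. Let $\varepsilon\le1/4$ and $R:=\rho\varepsilon/\sigma^2\ge3$.*

*(i) If $B\ge(D+1)R$ and $k\ge C_\rho(D+1)R^4$, then*
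$$\frac{B}{32(D+1)R}\ \le\ L^*(B,D)\ \le\ \frac{26B}{(D+1)R}.$$

*(ii) If $1\le\tau\le B/R$ and $k\ge C_\rho R^4\sqrt{B/(\tau R)}$, then, with absolute implied constants,*
$$\min_D\ \max\{L^*(B,D),\ \tau D\}=\Theta\big(\sqrt{\tau B/R}\big).$$

The objective in (ii) is the latency of the slower accelerator, as in Appendix A of Chowdhury et al. (2026). We consider the memory-bound regime, where digital weight transfers are charged and digital arithmetic is not. The optimal throughput is then $\Theta(\sqrt{BR/\tau})$. By Theorem 4.3, a fixed placement has worst-case throughput at most $4R/(3(1-\Gamma))$ for every $B$.

**Peak scaling.** The proof of Theorem 4.3 also covers peak scaling, with $\sigma=c$. Now suppose the tiles are linear combinations of experts, as ours are. Each row then has i.i.d. Gaussian entries. Since the error depends on the noise only through its second moments, peak scaling is equivalent to RMS scaling with $\sigma^2=c^2\chi_d$, where
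$$\chi_d=\mathbb E\|\mathcal N(0,I_d)\|_\infty^2=O(\log 2d).$$
So under peak scaling, the bounds remain as tight as stated within this class of layouts. For arbitrary layouts, the values of $\sigma^2$ in the upper and lower bounds differ by the factor $\chi_d$.

## 5 Examples

### 5.1 An Exactly Optimal Code for 64 Experts

The threshold $t_0$ in Lemma 4.1 is enormous, but the lower bound is also attained at a realistic number of experts. Both models evaluated by Chowdhury et al. (2026) have 64 routed experts per block. Label them by 64 of the 70 words of weight four in $\mathbb Z_2^8$. The bank has 256 tiles, so $\rho=4$.

For requests to expert $s$, use as carriers the 16 words whose support is disjoint from that of $s$. For $i\neq j$, the word $s+z_j-z_i$ has weight above four, so (1) holds. The sine inputs vanish, and one pass serves all 16 requests.

The first calculation in Appendix C gives error $4\sigma^2$. Scaling the output by $1/(1+4\sigma^2)$ reduces this to $4\sigma^2/(1+4\sigma^2)$, which equals the bound (4).

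Four replicas use the same area and serve only four such requests per pass, at about half the noise amplitude. Replication remains faster on balanced batches, so the gain here concerns the worst case.

### 5.2 The Effect of Reading Back the Noise

Theorem 4.3 assumes that the layout is chosen without seeing the programming errors. Suppose instead that these can be measured exactly, and that $\sigma<1$.

Following Song et al. (2024), store the negative of each tile's error in a further tile, and repeat until there are $J$ layers. The programmed layers sum to the intended tile plus the last error, whose entries have second moment at most $\sigma^{2J}g$. The error in Lemma 4.2 becomes at most $t\sigma^{2J}$.

For $k$ and $R$ as in Theorem 4.4, our code then reaches throughput $R$ on long batches with error at most $\sigma^2$ and area $O(1+\log R/\log(1/\sigma))$. Without read-back, (4) requires area at least $(1-\sigma^2)R$.

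## 6 Conclusion

For Gaussian experts and linear schedules, coding across experts converts spare accuracy into worst-case throughput at an asymptotically exact rate, with almost no extra area. Dynamic digital execution adds a further factor that grows as the square root of the batch size. These results concern the squared error of one projection, and we have not measured their effect on task accuracy. Open problems include high-rate codes of practical size and lower bounds against nonlinear decoders.

## Impact Statement

This is a theoretical study of inference hardware. It may help designers judge when additional area or lower noise can improve throughput.

## A Preliminaries

**Hartley identities.** The addition formulas give
$$H_aH_b=\cos\psi_{a-b}+\sin\psi_{a+b},\qquad H_{a-b}=H_a\cos\psi_b-H_{-a}\sin\psi_b. \tag{5}$$
Hence $\frac1N\sum_\gamma H_a(\gamma)H_b(\gamma)=\mathbf 1_{a=b}$. If $S=-S$, then also $\sum_{a\in S}H_a(\gamma)^2=|S|$ for every $\gamma$.

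**Assignment prices** (Shapley and Shubik, 1971). Suppose the identity permutation maximizes $\sum_j c_{j,\kappa(j)}$ over all permutations $\kappa$. Then there are real numbers $\pi_j$ with
$$\pi_j-\pi_i\le c_{jj}-c_{ji}\qquad\text{for all }i,j. \tag{6}$$
Indeed, linear programming duality gives numbers $\lambda_j,\pi_i$ with $\lambda_j+\pi_i\ge c_{ji}$, with equality when $i=j$.

**Rank inequality.** If $X$ has rank at most $L$, then
$$|\langle X,Y\rangle|\le\|X\|_*\|Y\|_{\rm op}\le\sqrt L\,\|X\|_F\|Y\|_{\rm op}. \tag{7}$$

## B Proof of Lemma 4.1

**Parameters.** Fix an integer $n\ge8$ with $\frac{n-7}{n+1}>\frac1{1+\delta/2}$. Let $q$ be a large odd integer and let $M$ be an integer in $[q^5,q^6]$. Set
$$p=\lfloor q^{1-7/n}\rfloor,\qquad K=2nq^2,\qquad \Delta=q^{1/4}\sqrt M.$$
All asymptotics are as $q\to\infty$, uniformly in $M$. Note that $K\Delta\le2nq^{-1/4}M=o(M)$.

Let $G=(\mathbb Z_q^{n+1})^M$. An element $s$ consists of blocks $s^1,\dots,s^M$. Write a block as $(u,y)\in\{0,\dots,q-1\}^n\times\{0,\dots,q-1\}$, and define
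$$\phi(u,y)=\|u\|^2-2nqy,\qquad \Phi(s)=\sum_{b=1}^M\phi(s^b).$$
Then $|\phi|\le K$.

Call a block *inner* if all its coordinates lie in $[p,q-1-p]$, and *outer* otherwise. A uniform block is outer with probability $\alpha\le2p(n+1)/q=o(1)$.

Call a block *forbidden* if its negative modulo $q$ lies in $\{0,\dots,p\}^{n+1}$. This has probability $((p+1)/q)^{n+1}\le2^{n+1}q^{-7}$.

**The set.** Let $S_0$ consist of those $s$ that have no forbidden block and satisfy
$$\Big|\sum_b f(s^b)-M\,\mathbb Ef\Big|\le\Delta\qquad\text{for each } f\in\{\mathbf 1_{\rm outer},\ \phi/K,\ \mathbf 1_{\rm outer}\,\phi/K\},$$
where the expectation is over a uniform block. Each $f$ has $|f|\le1$. By Chebyshev's inequality and a union bound,
$$|S_0|/|G|\ge1-2^{n+1}/q-3q^{-1/2}=1-o(1).$$
By definition,
$$|\Phi(s)-\Phi(s')|\le2K\Delta\qquad(s,s'\in S_0). \tag{8}$$

**Marked blocks.** Put $M_0=\lfloor\alpha M+\Delta\rfloor=o(M)$ and $M'=M-M_0$. For each $s\in S_0$, fix a set $E(s)$ of exactly $M_0$ *marked* positions that contains all its outer blocks. At most $2\Delta$ marked blocks are inner.

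The sum $\Psi(s)=\sum_{b\in E(s)}\phi(s^b)$ is therefore within $3K\Delta$ of $M\,\mathbb E[\mathbf 1_{\rm outer}\phi]$. Hence
$$|\Psi(s)-\Psi(s')|\le6K\Delta\qquad(s,s'\in S_0). \tag{9}$$

**A code.** Greedily choose $\mathcal C\subseteq\{0,\dots,p-1\}^{nM'}$ with pairwise Hamming distances greater than $9K\Delta$. A ball of that radius has at most $2^{nM'}p^{9K\Delta}$ points. Thus
$$\log|\mathcal C|\ge(1-o(1))\,nM\log p=\Big(\frac{n-7}{n+1}-o(1)\Big)\log|G|. \tag{10}$$
We show that $S_0$ is $|\mathcal C|$-separable.

**The carriers.** Let $s_1,\dots,s_t\in S_0$ with $t\le|\mathcal C|$. Divide the indices into classes according to $E(s_j)$, and treat each class separately.

Let $u_j\in\mathbb Z^{nM'}$ list the $u$-coordinates of the unmarked blocks of $s_j$. Give the indices of the class distinct codewords $v_j\in\mathcal C$, permuted so as to maximize $\sum_j\langle u_j,v_j\rangle$. By (6), there are prices such that, within the class,
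$$\pi_j-\pi_i\le2\langle u_j,v_j-v_i\rangle. \tag{11}$$

Shift the prices so that the smallest is zero. Then (11) gives $0\le\pi_j\le2nM'qp$. Hence $r_j=\lfloor\pi_j/(2nq)\rfloor$ can be written as a sum of $M'$ integers $r_j^b\in[0,p]$, one for each unmarked position. Split $v_j$ into the corresponding pieces $v_j^b\in\mathbb Z^n$, and define
$$z_j^b=\begin{cases}-s_j^b,& b\in E(s_j),\\ (v_j^b,r_j^b),& b\notin E(s_j).\end{cases}$$

Fix $i\ne j$ and put $a=s_j+z_j-z_i$. We check that $a\notin S_0$.

**Case 1: $E(s_j)\ne E(s_i)$.** The two sets have the same size, so some $b$ lies in $E(s_j)\setminus E(s_i)$. There $a^b=-z_i^b$, which is forbidden.

**Case 2: $E(s_j)=E(s_i)$.** At marked positions, $a^b=s_i^b$. At unmarked positions, $s_j^b$ is inner and each coordinate moves by at most $p$, so no reduction modulo $q$ occurs. Therefore
$$\Phi(a)-\Phi(s_j)=\big[\Psi(s_i)-\Psi(s_j)\big]+\|v_j-v_i\|^2+\big[2\langle u_j,v_j-v_i\rangle-2nq(r_j-r_i)\big].$$

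The first bracket is at least $-6K\Delta$ by (9). The middle term exceeds $9K\Delta$. Since $2nq(r_j-r_i)\le\pi_j-\pi_i+2nq$, inequality (11) shows that the last bracket is at least $-2nq\ge-K\Delta$. The total exceeds $2K\Delta$, so $a\notin S_0$ by (8).

**Completing the proof.** The set $S=S_0\cap(-S_0)$ is symmetric and $|\mathcal C|$-separable, and has density $1-o(1)$. It omits $0$, because the zero block is forbidden.

For fixed $q$, the available orders $N=q^{(n+1)M}$ form a geometric progression with ratio $q^{n+1}=N^{o(1)}$. The ranges for $q$ and $q+2$ overlap when $q$ is large. So for every large $t$, some available order lies in $[t^{1+\delta/2},t^{1+\delta}]$, and its $q$ tends to infinity with $t$. By (10) and the choice of $n$, we then have $|\mathcal C|\ge t$. ∎

## C Proof of Lemma 4.2

By (5), every entry of $A_\gamma$ has variance at most $g$. The cell errors are therefore uncorrelated, with second moments at most $\sigma^2g$, and they are centered given the weights and tokens.

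**Arbitrary requests.** By the second identity in (5), Step 3 returns
$$\hat y_j=\frac1N\sum_\gamma\hat A_\gamma\sum_iH_{s_j+z_j-z_i}(\gamma)\,x_i.$$
By orthogonality, its noiseless part is $\sum_iW_{s_j+z_j-z_i}x_i$. By (1), this equals $W_{s_j}x_j$. The noise has expected squared norm at most
$$\frac{\sigma^2g\,md}{N^2}\sum_{\gamma,i}H_{s_j+z_j-z_i}(\gamma)^2\le md\,\frac{t\sigma^2g}{N}.$$
Dividing by $\mathbb E\|y_j\|^2=md$ proves the first claim.

**Requests to one expert $s$.** Take carriers for the constant sequence $s,\dots,s$. Applying (1) to both orderings of $i\ne j$ gives
$$s\pm(z_j-z_i)\notin S. \tag{12}$$

Pair the tokens as $\xi_j=x_j+\mathrm i\,x_{t+j}$ for $j\le t$. In two real passes, tile $\gamma$ multiplies $\sum_ie^{-\mathrm i\psi_{z_i}(\gamma)}\xi_i$. From the outputs, form
$$\frac1N\sum_\gamma H_s(\gamma)\,\hat A_\gamma\sum_ie^{\mathrm i\psi_{z_j-z_i}(\gamma)}\xi_i.$$

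For $a\in S$, the coefficient of $W_a\xi_i$ is the average of $H_sH_ae^{\mathrm i\psi_{z_j-z_i}}$ over $G$. When $i=j$, it equals $\mathbf 1_{a=s}$. When $i\neq j$, it vanishes: the product $H_sH_a$ has only the frequencies $\pm s\pm a$, and (12) together with $S=-S$ excludes $z_j-z_i=\pm s\pm a$.

The noiseless part is thus $W_s\xi_j$, whose real and imaginary parts answer two requests. The noise has expected squared norm at most $(\sigma^2gm/N)\cdot2td$. Dividing by $2md$ proves the second claim. ∎

## D Proof of Theorem 4.3

**Normalization.** Discard rows that are almost surely zero. Multiplying a row by a constant multiplies its noise by the same constant, and can be undone in the matrices $V_{ip}$. We may therefore assume that every row has expected mean square $1$. Under peak scaling, normalize $\mathbb E\|a\|_\infty^2=1$ instead and put $\sigma=c$.

In either case, the cell errors are uncorrelated with variance $\sigma^2$, and the second moments of the stored values sum to at most $\rho kmd$.

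**The batch.** Define the share of expert $s$ by
$$\mu_s=\sum_{i,r,e}\big\|\mathbb E\big[A_i[r,e]\,W_s\big]\big\|_F^2,$$
where $(r,e)$ ranges over the cells of tile $i$. The weights are orthonormal in $L^2$, so Bessel's inequality gives $\sum_s\mu_s\le\rho kmd$.

Let $\mathcal H$ consist of $h$ experts with the smallest shares. Then
$$\sum_{s\in\mathcal H}\mu_s\le\rho hmd. \tag{13}$$
Request each of them $b$ times, so that $B=hb$. Fix any schedule for this batch.

**Removing the digital words.** Let $w\in\mathbb R^{hmd}$ list the weights of the experts in $\mathcal H$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the $Dmd$ vectors $\mathbb E[\omega_aw]$. Then
$$\theta':=\operatorname{tr}\Pi/(hmd)\ge\theta.$$

Read $\Pi w$ as a list of matrices $W'_s$, and put $T'=\operatorname{diag}(W'_{s_1},\dots,W'_{s_B})$. By construction,
$$\mathbb E[\omega_aT']=0,\qquad \mathbb E\langle T,T'\rangle=\mathbb E\|T'\|_F^2=\theta'Bmd. \tag{14}$$

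**The contribution of one tile.** Let $o$ index the $Bm$ outputs and let $\iota$ index the $Bd$ inputs. Define two matrices, with rows indexed by $(o,r)$ and columns by $(e,\iota)$:
$$X_i[(o,r),(e,\iota)]=\sum_{p=1}^LV_{ip}[o,r]\,U_{ip}[e,\iota],\qquad Y_i[(o,r),(e,\iota)]=\mathbb E\big[A_i[r,e]\,T'[o,\iota]\big].$$
The matrix $X_i$ has rank at most $L$. Expanding the products gives
$$\mathbb E\Big\|\sum_pV_{ip}Z_iU_{ip}\Big\|_F^2=\sigma^2\|X_i\|_F^2,\qquad \mathbb E\Big\langle\sum_pV_{ip}A_iU_{ip},\,T'\Big\rangle=\langle X_i,Y_i\rangle. \tag{15}$$

The matrix $Y_i$ is block diagonal, with one block per request. Requests to the same expert $s$ give the same block $Y_{i,s}$. Repeating a block does not increase the operator norm, so
$$\sum_i\|Y_i\|_{\rm op}^2\le\sum_i\sum_{s\in\mathcal H}\|Y_{i,s}\|_F^2=\sum_{i,r,e}\big\|\Pi\,\mathbb E[A_i[r,e]\,w]\big\|^2\le\rho hmd. \tag{16}$$
The last step uses (13).

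**Combining the tiles.** Let $\bar T$ be the matrix (2) without noise. Set
$$\beta=\frac{\mathbb E\langle\bar T,T'\rangle}{Bmd},\qquad \nu=\frac{\sigma^2\sum_i\|X_i\|_F^2}{Bmd},\qquad P=\frac{\rho L}{\sigma^2b}.$$
By (14) and (15), $\beta Bmd=\sum_i\langle X_i,Y_i\rangle$. Applying (7), Cauchy–Schwarz and (16) gives $\beta^2\le P\nu$.

The noise is centered given the weights. Cauchy–Schwarz against $T'$ therefore yields
$$\operatorname{err}=\frac{\mathbb E\|T-\bar T\|_F^2}{Bmd}+\nu\ \ge\ \frac{(\theta'-\beta)^2}{\theta'}+\nu.$$
One more application of Cauchy–Schwarz gives
$$\theta'^2\le\big(|\theta'-\beta|+\sqrt{P\nu}\big)^2\le(\theta'+P)\operatorname{err}.$$
Since $x^2/(x+P)$ is increasing for $x>0$, this proves (3). Taking $h=1$ and $D=0$ gives (4).

**Fixed placements.** Take $h=1$, and choose an expert outside the digital set with $\mu_s\le\rho md/(1-\Gamma)$. Its weights are independent of all the digital words, so $\Pi=I$. The same argument applies with $\rho/(1-\Gamma)$ in (13). ∎

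## E Proof of Theorem 4.4

**Layout.** Choose $0<\delta\le\eta/2$ with $(1+2\delta)/\rho\le1-\delta$. Apply Lemma 4.1 with $t=\max\{R,t_0,\lceil2\rho/\delta\rceil\}$. Then $N\le t^{1+\delta}=o(k)$, uniformly in $R\le k^{1-\eta}$.

Since $\delta N/\rho\ge2$, there is an even integer $g$ with
$$(1+\delta)N/\rho\le g\le(1+2\delta)N/\rho\le|S|.$$
The set $S$ is a disjoint union of pairs $\{a,-a\}$, so it has a symmetric subset of size $g$. This subset is $R$-separable.

Use it to store the experts in $\lceil k/g\rceil$ banks. For large $k$, the number of tiles is at most $\rho k/(1+\delta)+N\le\rho k$.

**Passes.** The banks work in parallel. Serving $R$ arbitrary requests at a time takes at most $2\lceil B/R\rceil$ passes.

Alternatively, serve the $B_s$ requests of each expert $s$ in full groups of $2R$. Serve any remainder as arbitrary requests, in two passes if its size is at most $R$ and in four otherwise. This takes at most $B_s/R+3$ passes for expert $s$, and at most $B/R+3k$ in total.

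**Error.** By Lemma 4.2, both schedules are unbiased and have error at most $\xi=(1+\eta)R\sigma^2/\rho$. Multiply all outputs by $\lambda=1/(1+\xi)$. The error becomes at most
$$(1-\lambda)^2+\lambda^2\xi=\frac{\xi}{1+\xi}\le(1+\eta)\frac{R\sigma^2}{\rho+R\sigma^2}.\qquad∎$$

## F Proof of Theorem 4.5

**Lower bound in (i).** Apply Theorem 4.3 with $h=2(D+1)$ and $b=\lfloor B/h\rfloor$. Taking $C_\rho\ge1$, the hypotheses give $h\le\min\{k,B\}$. Hence $b\ge B/(4(D+1))$.

Since $\theta\ge1/2$ and $\varepsilon\le1/4$, inequality (3) implies
$$\frac{\rho L}{\sigma^2b}\ge\frac1{4\varepsilon}-\frac12\ge\frac1{8\varepsilon}.$$
Therefore $L\ge b/(8R)\ge B/(32(D+1)R)$.

**Banks for the upper bound.** Put $t=\lfloor R/3\rfloor\ge R/6$. Apply Lemma 4.1 with $\delta=0.1$ to the integer $\max\{t,t_0,\lceil4\rho\rceil\}$. This gives $N\ge4\rho$ and $N=O_\rho(R^{1.1})$.

Choose an even integer $g\in[2.2N/\rho,\,2.7N/\rho]$. As $\rho\ge3$, we have $g\le0.9N\le|S|$, so $S$ has a symmetric subset of size $g$. By Lemma 4.2, the resulting bank serves any $t$ requests in two passes, with error at most
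$$t\sigma^2g/N\le0.9R\sigma^2/\rho\le\varepsilon.$$

Use $2v$ such banks, where $v=\lceil k/g\rceil$. If $C_\rho$ is large enough, the hypothesis on $k$ ensures that
$$2vN\le\rho k/1.1+2N\le\rho k\qquad\text{and}\qquad D\le v/(31g^2).$$

**Placing the experts.** Divide the banks into two sets of size $v$, and join them by $g$ independent uniform perfect matchings.

Consider a set of $u\le D$ banks. At most $ug$ edges have their left endpoint in it. Any $2u$ of these also have their right endpoints in it with probability at most $(u/v)^{2u}$. So the probability that some set of size $u$ spans at least $2u$ edges is at most
$$\binom{2v}{u}\binom{ug}{2u}\Big(\frac uv\Big)^{2u}\le\Big(\frac{e^3g^2u}{2v}\Big)^u\le3^{-u}.$$

These probabilities sum to less than one. We may therefore fix a multigraph in which every nonempty set of $u\le D$ banks spans fewer than $2u$ edges. Assign the experts to distinct edges, and store each expert in both endpoint banks. Each bank holds at most $g$ experts.

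**Scheduling.** Given a batch, compute the $D$ most requested experts digitally. Every other expert has at most $\ell=B/(D+1)$ requests. Give each bank a capacity of $\lceil2\ell\rceil$ requests.

Take any nonempty set of the remaining requests, and suppose exactly $u$ banks store at least one of their experts. If $u\le D$, the requests involve fewer than $2u$ experts, so there are at most $2u\ell$ of them. If $u\ge D+1$, there are at most $B\le u\ell$ of them.

Hall's theorem now assigns every request to a bank storing its expert, within capacity. Since $\ell\ge R$, the number of passes is at most
$$2\lceil2\ell/t\rceil\le24\ell/R+2\le26\ell/R.$$
This proves (i).

**Part (ii).** Put $\zeta=\sqrt{B/(\tau R)}\ge1$ and $D_0=\lfloor\zeta\rfloor-1$. Then $\zeta/2\le D_0+1\le\zeta\le B/R$, so part (i) applies to $D_0$. It gives
$$\tau\zeta/32\le L^*(B,D_0)\le52\tau\zeta.$$

The choice $D=D_0$ thus has latency at most $52\tau\zeta$. Conversely, every $D\le D_0$ has $L^*(B,D)\ge L^*(B,D_0)\ge\tau\zeta/32$, and every $D>D_0$ has $\tau D\ge\tau\zeta/2$. Since $\tau\zeta=\sqrt{\tau B/R}$, the claim follows. ∎
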